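\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PBP}{P_{\mathrm{BP}}}
\newcommand{\PMAP}{P_{\mathrm{MAP}}}
\newcommand{\epot}{\epsilon_{\mathrm{pot}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Threshold Saturation by Interleaver Choice Alone for Unpunctured Multi-Edge Type Doubly-Generalized LDPC Codes Over the BEC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every multi-edge type (MET) doubly-generalized low-density parity-check (D-GLDPC) ensemble without punctured bits is shown to contain codes whose bit erasure probability over the binary erasure channel, under belief propagation (BP) run to convergence, vanishes up to the potential threshold of the ensemble. Only the edge interleavers are chosen, so there is no termination, shortening, doping or rate loss. Decoding is started by rare erasure-free regions that the channel itself supplies. If sockets of the same type have the same EXIT function, as in protograph and regular LDPC ensembles, then no interleavers and no decoder give a larger threshold. In particular, the largest bit-erasure BP threshold of a sequence of $(3,6)$-regular Tanner graphs is about $0.48815$, against $0.4294$ for random graphs, and it is attained with girth tending to infinity.
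\end{abstract}

\section{Introduction}
A multi-edge type (MET) ensemble \cite[Ch.~7]{mct} is specified by a supply of variable nodes (VNs) and check nodes (CNs) whose sockets are sorted into types. A code is obtained by choosing one interleaver for each type. When the nodes are arbitrary linear block codes \cite{wang}, one obtains MET doubly-generalized low-density parity-check (D-GLDPC) ensembles. For uniformly random interleavers, their belief-propagation (BP) threshold over the binary erasure channel (BEC) is given by an EXIT recursion \cite{multi}. Paolini, Flanagan, Chiani and Fossorier \cite{pfcf} described the stability of this recursion by the spectral radius $\sigma(\boldsymbol{P}(\epsilon)\boldsymbol{C})$.

Both examples in \cite{pfcf} end by pointing to special interleavers, which yield product codes in one case and repeat-accumulate-like codes in the other. This suggests a question: \emph{how large can the BP threshold be made by choosing the interleavers and nothing else?} For a regular ensemble one might expect no gain, since all its codes have the same computation tree.

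The closest earlier results concern spatial coupling. Terminated coupled chains have BP thresholds approaching the potential, or Maxwell, threshold of the underlying ensemble \cite{kru,yedla,yedla2}. Termination alters the nodes, however, and takes the code out of the ensemble. Tail-biting chains stay in the ensemble, but their density evolution is that of the uncoupled ensemble. A decoding wave has been started in them by shortening \cite{cammerer} or by using channels of unequal quality \cite{hager}. For multidimensional coupling \cite{ohashi}, Kasai \cite{kasai} recently proved that saturation can be triggered from a bounded region. To our knowledge, in all published proofs of saturation the region where decoding starts is provided by the designer.

In the other direction, the Maxwell threshold bounds the maximum a posteriori (MAP) threshold of random ensembles \cite{montanari,mmu}. The bound of \cite{su} holds for every parity-check matrix of a given density, but is weaker. Bounds valid for every graph are also known for cycle codes \cite{dz,nvz} and for weight enumerators \cite{ruozzi}.

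In this paper we show that, without puncturing, interleavers alone bring the BP threshold up to the potential threshold. The codes are coupled on a very large two-dimensional torus. Somewhere on it the channel leaves a disc free of erasures, and the decoded region grows from there. This mechanism is borrowed from bootstrap percolation \cite{vanenter,al}. Density evolution does not see it, because the torus must be far larger than the number of nodes at each position. We therefore follow the decoder with a variant of the random labels of Janson and Luczak \cite{jl}, arranged so that all failures of concentration are local and independent.

We also prove a finite-length converse for arbitrary component codes and interleavers. It matches the construction whenever sockets of the same type have the same EXIT function. Without that assumption, it shows that the best BP threshold in an ensemble equals the best MAP threshold. All thresholds refer to the bit erasure probability, with BP run to convergence. The construction needs extremely large lengths and is not proposed as a practical design.

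\section{Preliminary Definitions}
\subsection{Ensembles, Codes and Thresholds}
A VN is a binary linear code with a full-rank generator matrix. Its information bits are the \emph{encoded bits} of the overall code, and all of them are transmitted. A CN is a binary linear code. The coordinates of these local codes are the \emph{sockets}, and each has a type $l\in\{1,\dots,n_e\}$. Local minimum distance $1$ is allowed unless stated otherwise.

We specify an ensemble by a finite \emph{block} of nodes, with $n$ encoded bits and with $E_l\ge1$ sockets of type $l$ on each of the VN and CN sides. Let $E=\sum_lE_l$. A \emph{code of the ensemble} consists of any number $m$ of copies of the block and, for each $l$, a bijection (interleaver) between the VN and CN sockets of type $l$. Its length is $N=mn$. A codeword is an assignment of the encoded bits that gives every CN a local codeword.

If all $E_l=1$, we speak of a \emph{protograph ensemble}. Any code $\cG$ defines one, by giving each edge its own type. The codes of that ensemble are the lifts of $\cG$, and they also belong to the original ensemble.

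The \emph{peeling decoder} repeatedly recovers any edge bit or encoded bit that is determined, at a single node, by bits already known. It recovers the same encoded bits as BP run to convergence. Indeed, it can reproduce every BP deduction, and the set of edges that finally carry a known BP message in some direction is closed under peeling.

Let $\PBP(\cG,\epsilon)\ge\PMAP(\cG,\epsilon)$ be the expected fractions of encoded bits left erased by BP and by bitwise MAP decoding over BEC$(\epsilon)$. Both are nondecreasing in $\epsilon$. The BP (MAP) \emph{threshold} of a sequence of codes is the supremum of the $\epsilon$ for which $\PBP$ ($\PMAP$) tends to zero.

Let $h(\cG,\epsilon)=H(X|Y)/N$ for a uniform codeword $X$ and channel output $Y$. This function is convex in $\epsilon$, vanishes at $0$, and satisfies \cite{mct,mmu}
\begin{equation}\label{eq:area}
h(\cG,\epsilon)\le\epsilon\,h'(\cG,\epsilon)=\PMAP(\cG,\epsilon)\le\epsilon .
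\end{equation}

\subsection{EXIT Functions}
Vector inequalities are componentwise, and a scalar added to a vector is added to each component. For $x,y\in[0,1]^{n_e}$ let $\ip{x}{y}=\sum_lE_lx_ly_l$.

In one block, reveal independently each encoded bit with probability $1-\epsilon$, each VN socket of type $l$ with probability $1-y_l$, and each CN socket of type $l$ with probability $1-x_l$. Let $F(y;\epsilon)$ be the expected dimension of the space of local information words for which all revealed bits vanish, summed over the VNs. Let $G(x)$ be the same quantity for the local codewords of the CNs.

Revealing a bit lowers the dimension by one exactly when the bit was not already determined. Hence
\[
f_l(y;\epsilon):=\frac1{E_l}\frac{\partial F}{\partial y_l},\qquad
g_l(x):=\frac1{E_l}\frac{\partial G}{\partial x_l}
\]
are the extrinsic erasure probabilities averaged over the VN and CN sockets of type $l$. The map $x\mapsto f(g(x);\epsilon)$ is the EXIT recursion of \cite{pfcf}, written in terms of erasure probabilities. Likewise,
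\[
Q(y;\epsilon):=\frac{\epsilon}{n}\frac{\partial F}{\partial\epsilon}
\]
is the expected fraction of encoded bits left undetermined. The polynomials $f$, $g$, $Q$ and $\partial F/\partial\epsilon$ are nondecreasing in every argument. Since nothing is punctured, $f_l<1$ for $\epsilon<1$. We omit $\epsilon$ when it is fixed.

An ensemble is \emph{homogeneous} if each individual VN socket of type $l$ has extrinsic erasure probability $f_l(y;\epsilon)$, and each individual CN socket of type $l$ has extrinsic erasure probability $g_l(x)$, for all $l,x,y,\epsilon$. Protograph ensembles and regular LDPC ensembles are homogeneous.

\subsection{The Potential Threshold}
For $z=(x,y)$ define
\[
\Phi(z;\epsilon):=F(y;\epsilon)+G(x)-\ip{x}{y},\qquad \Psi(z):=(f(y),g(x)).
\]
Then
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial y_l}=E_l\,(f_l(y)-x_l),\qquad
\frac{\partial\Phi}{\partial x_l}=E_l\,(g_l(x)-y_l).
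\end{equation}
The \emph{fixed points} $z=\Psi(z)$ form a nonempty compact set of critical points of $\Phi$. On this set, $-\Phi$ is the potential of \cite{yedla}. Let
\[
\varphi(\epsilon):=\frac1n\max_{z=\Psi(z)}\Phi(z;\epsilon),\qquad
\epot:=\sup\{\epsilon\in[0,1]:\varphi(\epsilon)=0\}.
\]

\section{EXIT Analysis and the Best Interleavers}
We first record that $\Phi$ increases along monotone trajectories, as in \cite[Lemmas~2 and~4]{yedla}.

\begin{lemma}\label{lem:relax}
Let $I$ be a set of edge types. Suppose that $x_l\le f_l(y)$ and $y_l\le g_l(x)$ for all $l\in I$, or that all these inequalities are reversed. Then the coordinates with $l\in I$ can be changed so that all these inequalities become equalities, without decreasing $\Phi$.
\end{lemma}
\begin{IEEEproof}
Repeatedly replace $(x_l,y_l)$ by $(f_l(y),g_l(x))$ for all $l\in I$. In the first case the iterates increase, and their limit satisfies the equalities. On the segment between consecutive iterates, the derivatives \eqref{eq:grad} with $l\in I$ are nonnegative by monotonicity of $f$ and $g$. So $\Phi$ does not decrease. In the second case both the steps and these derivatives are nonpositive.
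\end{IEEEproof}

\begin{lemma}\label{lem:phi}
The function $\varphi$ is convex and nondecreasing, and $\varphi(0)=0$. If $0<\epsilon<1$ and the fixed point $(x,y)$ attains $\varphi(\epsilon)$, then $Q(y;\epsilon)\le\epsilon\,\varphi'_+(\epsilon)$, where $\varphi'_+$ is the right derivative.
\end{lemma}
\begin{IEEEproof}
A fixed point $z$ for one erasure probability satisfies the hypothesis of Lemma~\ref{lem:relax}, with $I$ the set of all types, for every other. Thus $n\varphi$ is the supremum of the convex nondecreasing functions $\Phi(z;\cdot)$ over all such $z$. If one of them touches $n\varphi$ at $\epsilon$, its slope there is at most $n\varphi'_+(\epsilon)$. At $\epsilon=0$ we have $F\equiv0$, so $x=0$ and $\Phi=0$ at the fixed point.
\end{IEEEproof}

The following theorem is the main result.

\begin{theorem}\label{th:main}
Every MET D-GLDPC ensemble without punctured bits contains a sequence of codes $\cG_j$, with lengths tending to infinity, such that
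\begin{equation}\label{eq:main}
\limsup_{j\to\infty}\PBP(\cG_j,\epsilon)\le\epsilon\,\varphi'_+(\epsilon)\qquad\text{for all }0<\epsilon<1 .
\end{equation}
In particular, its BP threshold is at least $\epot$. If the ensemble is homogeneous, the girth of $\cG_j$ can be made to tend to infinity.
\end{theorem}

\begin{theorem}\label{th:converse}
Every code $\cG$ of a homogeneous MET D-GLDPC ensemble without punctured bits satisfies $h(\cG,\epsilon)\ge\varphi(\epsilon)$ for all $\epsilon$, whatever its length and its interleavers.
\end{theorem}

The proofs are given in Sections~\ref{sec:main} and~\ref{sec:converse}. Together, the theorems answer the question of the introduction.

\begin{corollary}\label{cor:exact}
In a homogeneous ensemble without punctured bits, the largest BP threshold and the largest MAP threshold of a sequence of codes both equal $\epot$. For the codes of Theorem~\ref{th:main}, both $\PBP$ and $\PMAP$ converge to $\epsilon\,\varphi'(\epsilon)$ at every $\epsilon\in(0,1)$ where $\varphi$ is differentiable.
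\end{corollary}
\begin{IEEEproof}
For $\epsilon>\epot$, every code has $\PMAP\ge h\ge\varphi(\epsilon)>0$. With Theorem~\ref{th:main}, this gives the first claim. By \eqref{eq:area} and \eqref{eq:main}, $h'(\cG_j,t)\le1$ and $\limsup_jh'(\cG_j,t)\le\varphi'_+(t)$. Fatou's lemma gives $\limsup_jh(\cG_j,\epsilon)\le\varphi(\epsilon)$, so $h(\cG_j,\cdot)\to\varphi$ on $(0,1)$. The derivatives of these convex functions converge wherever $\varphi$ is differentiable. Now use \eqref{eq:area}, \eqref{eq:main} and $\PMAP\le\PBP$.
\end{IEEEproof}

\begin{corollary}\label{cor:general}
Consider any ensemble without punctured bits, homogeneous or not. Every sequence of its codes has a sequence of lifts whose BP threshold is at least the MAP threshold of the original sequence. Hence the suprema of the BP and MAP thresholds over all interleavers coincide.
\end{corollary}
\begin{IEEEproof}
Let $\cG_j$ be the given codes, and let $\varphi_j$ belong to the protograph ensemble of $\cG_j$. For $\epsilon<\epsilon'$ below the MAP threshold, convexity and Theorem~\ref{th:converse} give
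\[
(\varphi_j)'_+(\epsilon)\le\frac{\varphi_j(\epsilon')}{\epsilon'-\epsilon}\le\frac{\PMAP(\cG_j,\epsilon')}{\epsilon'-\epsilon}\longrightarrow0 .
\]
Enumerate the rationals in $(0,1)$. By Theorem~\ref{th:main}, some lift of $\cG_j$ has $\PBP\le\epsilon\,(\varphi_j)'_+(\epsilon)+1/j$ at the first $j$ of them.
\end{IEEEproof}

For homogeneous ensembles, the stability bound of \cite{pfcf} also applies to every interleaver.

\begin{corollary}\label{cor:stab}
Suppose that nothing is punctured and all local minimum distances are at least $2$. If $\sigma(\boldsymbol{P}(\epsilon)\boldsymbol{C})>1$, then $\varphi(\epsilon)>0$. If the ensemble is also homogeneous, all its codes then have $\PMAP\ge\varphi(\epsilon)>0$.
\end{corollary}
\begin{IEEEproof}
Here $\Psi(0)=0$ and $\Phi(0)=0$, and $\boldsymbol{P}(\epsilon)$ and $\boldsymbol{C}$ are the Jacobians of $f$ and $g$ at $0$ \cite{pfcf}. The Jacobian $J$ of $\Psi$ at $0$ is nonnegative, with spectral radius $\rho=\sigma(\boldsymbol{P}(\epsilon)\boldsymbol{C})^{1/2}>1$. By \eqref{eq:grad}, it is self-adjoint for the form $[z,z']=\ip{x}{y'}+\ip{y}{x'}$.

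Take an irreducible principal submatrix of $J$ with spectral radius $\rho$, and pad its right and left Perron vectors $u,v$ with zeros. Then $Ju\ge\rho u$, $v^TJ\ge\rho v^T$ and $v^Tu>0$. Define $u'\ge0$ by $[u',\cdot\,]=v^T(\cdot)$. Self-adjointness gives $Ju'\ge\rho u'$. So $z=u+u'$ satisfies $Jz\ge\rho z$ and $[z,z]>0$. For small $t>0$ we get $\Psi(tz)\ge tz$ and
\[
\Phi(tz)=\tfrac12t^2[Jz-z,z]+O(t^3)>0 .
\]
Apply Lemma~\ref{lem:relax}, and then Theorem~\ref{th:converse}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}
\subsection{The Interleavers}
The construction has three integer parameters $w,M,L$. The \emph{positions} are the points of $(\Z/L\Z)^2$, and the \emph{offsets} are the points of $W=\{0,\dots,w-1\}^2$. A \emph{decorated block} is a block with an offset assigned to each of its $2E$ sockets. At every position, place $M$ copies of each possible decorated block.

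The \emph{bundle} $b=(l,p,o)$ has two sides. One consists of the VN sockets at position $p$ with type $l$ and offset $o$. The other consists of the CN sockets at position $p+o$ with type $l$ and offset $o$. Both sides have the same size $n_b$. Match them uniformly at random, independently for all bundles. The result is a code $\cG$ of the original ensemble.

Fix $0<\epsilon_0<\epsilon<1$ and $0<\eta<1$. We show that, if $w$, then $M$, and then $L$ are taken sufficiently large,
\begin{equation}\label{eq:goal}
\Pr\bigl\{\PBP(\cG,\epsilon_0)\le\epsilon\,\varphi'_+(\epsilon)+3\eta\bigr\}\ge1-\eta .
\end{equation}
Below, $F$, $f$, $Q$ and $\Phi$ are evaluated at $\epsilon$.

\subsection{Growth of a Decoded Disc}
For $0<\tau<1$ let
\[
f^\tau=\tau+(1-\tau)f,\qquad F^\tau(y)=\tau\textstyle\sum_lE_ly_l+(1-\tau)F(y),
\]
and define $\Phi^\tau$ with $F^\tau$ in place of $F$. Equation \eqref{eq:grad} and Lemma~\ref{lem:relax} hold for the system $(f^\tau,g)$. Among its fixed points with the largest value of $\Phi^\tau$, choose one, $(a,g(a))$, with the largest $\sum_la_l$. Since $f_l<1$,
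\begin{equation}\label{eq:strict}
a_l\ge\tau\quad\text{and}\quad f_l(g(a))<a_l\qquad\text{for all }l .
\end{equation}

Apply Lemma~\ref{lem:relax} to $(f^\tau,g)$, starting from a fixed point of $(f,g)$ that attains $\varphi(\epsilon)$. This gives $\Phi^\tau(a,g(a))\ge n\varphi(\epsilon)-O(\tau)$. So every limit point of $(a,g(a))$ as $\tau\to0$ is a fixed point of $(f,g)$ that attains $\varphi(\epsilon)$. By Lemma~\ref{lem:phi}, we can fix $\tau$ so that
\begin{equation}\label{eq:Qa}
Q(g(a))\le\epsilon\,\varphi'_+(\epsilon)+\eta .
\end{equation}

A real polynomial has finitely many critical values \cite{bcr}. Hence there is $\Delta>0$ such that distinct values of $\Phi^\tau$ at fixed points differ by at least $\Delta$. Take any $w>E/\Delta$.

For $\xi:\Z^2\to[0,1]^{n_e}$ define
\[
(T\xi)_p=f\bigl(\Ex_o\,g(\Ex_{o'}\,\xi_{p+o-o'})\bigr),
\]
where $o$ and $o'$ are uniform on $W$. Let $|\cdot|$ be the Euclidean norm. The next lemma is in the spirit of \cite{kasai}, and its second step adapts the shift argument of \cite{yedla,yedla2}.

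\begin{lemma}\label{lem:disc}
The following holds for all sufficiently large integers $r$. If $\xi_p\le(T\xi)_p+1/r$ for $|p|\le2r$, and $\xi_p\le a$ for $|p|\le r$, then $\xi_p\le a$ for $|p|\le r+1$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: reduction to a half-plane.} Suppose that there are counterexamples $\xi^r$ for arbitrarily large $r$, failing at points $p_r$ with $r<|p_r|\le r+1$. Along a subsequence, the failing component $l$ is constant, $p_r/|p_r|$ tends to a unit vector $\nu$, and $\xi^r_{p_r+p}$ tends to some $\xi_p$ for every $p$. Since $|p_r+p|=|p_r|+\nu\cdot p+o(1)$, the limit satisfies
\[
\xi\le T\xi\ \text{ on }\Z^2,\qquad \xi_p\le a\ \text{ if }\nu\cdot p<-1,\qquad \xi_{0,l}\ge a_l .
\]
We show that the first two properties force $\xi\le a$ everywhere. Then $\xi_{0,l}\le f_l(g(a))<a_l$ by \eqref{eq:strict}, which is a contradiction.

Let $S=\nu\cdot o$ with $o$ uniform on $W$. For $x:\mathbb{R}\to[0,1]^{n_e}$ write
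\[
\bar x(s)=\Ex\,x(s-S),\qquad y(s)=g(\bar x(s)),\qquad \bar y(s)=\Ex\,y(s+S).
\]
Starting from $x\equiv1$, repeatedly replace $x(s)$ by $a$ for $s<-1$ and by $f^\tau(\bar y(s))$ for $s\ge-1$. The iterates decrease. By induction, each is nondecreasing in $s$, is at least $a$, and satisfies $\xi_p\le x(\nu\cdot p)$.

From now on $x$ denotes their limit. It has the same three properties, and $x(s)\le f^\tau(\bar y(s))$ for all $s$, with equality for $s\ge-1$. As $s\to\infty$, the pair $(x(s),y(s))$ tends to a fixed point $(x_\infty,y_\infty)$ of $(f^\tau,g)$ with $x_\infty\ge a$. It remains to show that $x_\infty=a$.

\emph{Step 2: the shift.} Write $Du(s)=u(s+\frac12)-u(s)$. For a bounded nondecreasing $u$ we have $2\int_{\mathbb{R}}Du=u(\infty)-u(-\infty)$. Monotonicity of $f^\tau$ and $g$ gives
\[
D(F^\tau\circ\bar y)\ge\ip{f^\tau(\bar y)}{D\bar y}\ge\ip{x}{D\bar y},\qquad
D(G\circ\bar x)\ge\ip{y}{D\bar x}.
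\]
A change of variable gives $\int\ip{x}{D\bar y}=\int\ip{\bar x}{Dy}$. Also,
\[
\ip{\bar x}{Dy}+\ip{y}{D\bar x}=D\ip{\bar x}{y}-\ip{D\bar x}{Dy}.
\]
Integrating and combining these relations, we obtain
\[
\Phi^\tau(x_\infty,y_\infty)-\Phi^\tau(a,g(a))\ge-2\int\ip{D\bar x}{Dy}.
\]

One coordinate of $\nu$ exceeds $1/2$ in absolute value. Given the other coordinate of $o$, the $w$ possible intervals $[s-S,s-S+\frac12]$ are therefore disjoint. Hence $D\bar x\le1/w$, and the right-hand side above is at least $-E/w>-\Delta$. So $(x_\infty,y_\infty)$ also maximizes $\Phi^\tau$ among fixed points. As $x_\infty\ge a$, the choice of $a$ gives $x_\infty=a$.
\end{IEEEproof}

Fix such an $r$ with $r\ge2w$.

\subsection{Following the Decoder}
Realize BEC$(\epsilon_0)$ by two independent trials with erasure probabilities $\epsilon$ and $\epsilon_0/\epsilon$, a bit being lost only if both trials erase it. A position is \emph{clean} if the second trial erases none of its bits. At a clean position, call all encoded bits \emph{available}. Elsewhere, call available those that survive the first trial. Every available bit is received.

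Let $0<\delta<\gamma<1$, to be chosen later. Independently, give each socket a \emph{label} uniform on $(0,1)$, and declare it \emph{mute} with probability $\gamma$. These marks serve only the analysis. Given \emph{levels} $x_b,y_b\in[0,1]$ for all bundles, we use two terms.
\begin{itemize}
\item A VN socket of $b$ is \emph{informed} if its label is at least $y_b$. A CN socket of $b$ is informed if its label is at least $x_b$.
\item A socket is \emph{ready} if it is not mute and its bit is determined by the other informed sockets of its node, together with the available encoded bits of that node.
\end{itemize}
Put $\bar y_{p,l}=\Ex_o\,y_{(l,p,o)}$ and $\bar x_{p,l}=\Ex_o\,x_{(l,p-o,o)}$.

Fix the levels, and consider a side of a type-$l$ bundle $b$ located at $p$. We use three subsets of this side: all its sockets, its mute sockets, and its sockets that are not ready when only the first trial is used. Their expected sizes are $\mu n_b$, with respectively
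\[
\mu=1,\qquad\mu=\gamma,\qquad\mu=\gamma+(1-\gamma)f_l(\bar y_p).
\]
On a CN side, $g_l(\bar x_p)$ replaces $f_l(\bar y_p)$. The third value holds because, for a uniformly chosen socket of the side, the offsets of the other sockets of its node are independent and uniform. Membership in each subset is independent of the socket's own label. So the expected number of members with label less than $s$ is $s\mu n_b$.

Call $p$ \emph{typical} if the following hold for \emph{all} levels and all $s\in[0,1]$.
\begin{itemize}
\item For each side at $p$ and each of the three subsets, the number of members with label less than $s$ is within $\delta n_b$ of $s\mu n_b$.
\item The fraction of encoded bits at $p$ that the informed sockets and the first trial leave undetermined is at most $Q(\bar y_p)+\delta$.
\end{itemize}
Each count is a sum of $M$ independent bounded terms. It is monotone in $s$ and in the finitely many levels that affect it, and its normalized mean is a fixed polynomial. The law of large numbers on a finite grid shows that $p$ is typical with probability tending to $1$ as $M\to\infty$, uniformly in $L$.

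Typicality of $p$ depends only on the marks and the first trial at $p$. These events are therefore independent of each other and of the set of clean positions.

\begin{lemma}\label{lem:levels}
Let $\delta$ be sufficiently small in terms of $\gamma$. The code $\cG$ can be generated jointly with the marks and with random levels so that it has the prescribed law, is independent of the channel, and the following hold.
\begin{enumerate}
\item Every informed socket lies on an edge that the peeling decoder recovers.
\item If $p$ and $p+o$ are typical, then $b=(l,p,o)$ satisfies
\begin{equation}\label{eq:levels}
x_b\le f_l(\bar y_p)+3\gamma,\qquad y_b\le g_l(\bar x_{p+o})+3\gamma .
\end{equation}
If in addition $p$ is clean, then $x_b\le3\gamma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{The process.} Initially all levels equal $1$, and no socket is \emph{released} or matched. We maintain the invariant that a socket is unmatched exactly when it is neither released nor informed.

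A \emph{VN move} on $b$ is allowed when at least $\gamma n_b$ of its VN sockets are ready and unreleased. The move releases all of them. Suppose that $k$ of these were unmatched. If $k>0$, match them, in a fixed order, to the $k$ unmatched CN sockets of $b$ with the largest labels, taken in decreasing order. Then lower $x_b$ to the smallest of these $k$ labels. The two sides always have equally many unmatched sockets, so this is possible, and the invariant is preserved.

A \emph{CN move} is defined symmetrically and lowers $y_b$. Perform allowed moves, in a fixed order of priority, until none remains. Each bundle undergoes at most $2/\gamma$ moves. Finally, complete each matching uniformly at random.

\emph{The law of the code.} Condition on both trials and on the mute sockets, and expose a label only when its socket becomes informed. The next move is determined by what has been exposed. Given this information, the other labels are independent and uniform below the current levels. So each move selects a uniform ordered $k$-tuple of unmatched sockets. The final matchings are therefore independent and uniform, whatever the channel realization.

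\emph{Claim 1.} Use induction over the moves. If all informed sockets lie on recovered edges, then so do all ready sockets. A socket that becomes informed has either just been matched to a ready socket, or was released earlier and is itself ready.

\emph{Claim 2.} At any time, let $\alpha$ and $\beta$ be the fractions of unreleased sockets on the VN and CN sides of $b$. Levels only decrease, so a ready socket stays ready. The unreleased sockets on a side are thus either the whole side, or the sockets that were not ready at its last move. On the VN side at a clean position, the latter are just the mute sockets. In all cases they form one of the three subsets above, for some levels.

By typicality and the invariant, the fraction of unmatched sockets is within $2\delta$ of $y_b\alpha$, and also within $2\delta$ of $x_b\beta$. Hence
\[
\bigl|\beta(x_b-\alpha)-\alpha(y_b-\beta)\bigr|\le4\delta .
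\]
Mute sockets are never released, so $\alpha,\beta\ge\gamma/2$ if $\delta\le\gamma/2$.

Let $d=\max\{|x_b-\alpha|,|y_b-\beta|\}$, which is initially $0$. A VN move on $b$ leaves $y_b$ and $\beta$ unchanged, and a CN move leaves $x_b$ and $\alpha$ unchanged. So each move on $b$ replaces $d$ by at most $(2/\gamma)(d+4\delta)$. Moves on other bundles do not affect $d$. As there are at most $2/\gamma$ moves on $b$, a sufficiently small $\delta$ keeps $d\le\gamma/2$ throughout.

At the end, fewer than $\gamma n_b$ VN sockets of $b$ are ready and unreleased. Hence $\alpha\le f_l(\bar y_p)+2\gamma+\delta$, and the term $f_l(\bar y_p)$ is absent if $p$ is clean. This proves the bounds on $x_b$. The bound on $y_b$ follows in the same way.
\end{IEEEproof}

\subsection{Nucleation and Spreading}
With the levels of Lemma~\ref{lem:levels}, let $\xi_{p,l}=\max_ox_{(l,p,o)}$, extended periodically to $\Z^2$. If all positions in $p+W$ are typical, then \eqref{eq:levels} gives
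\begin{equation}\label{eq:xi}
\bar y_p\le\Ex_o\,g(\Ex_{o'}\,\xi_{p+o-o'})+3\gamma,\qquad \xi_p\le(T\xi)_p+K\gamma ,
\end{equation}
where $K$ depends only on a Lipschitz constant of $f$. Choose $\gamma$ so small that $K\gamma\le1/r$, $3\gamma\le\tau$, and $Q(y)+\gamma\le Q(g(a))+\eta$ whenever $y\le g(a)+3\gamma$. Then choose $\delta$ as in Lemma~\ref{lem:levels}.

Let $B(p)$ be the disc of radius $r$ about $p$. Call $p$ \emph{good} if all positions within distance $3r$ of it are typical. Call it a \emph{nucleus} if it is good and all of $B(p)$ is clean. Call it \emph{reached} if a nearest-neighbor path of good positions joins it to a nucleus.

If $p$ is a nucleus, then $\xi\le3\gamma\le a$ on $B(p)$. If $p$ is good and $\xi\le a$ on $B(p)$, then \eqref{eq:xi} and Lemma~\ref{lem:disc} give $\xi\le a$ on $B(p')$ for each neighbor $p'$. Thus $\xi\le a$ on $B(p)$ for every reached $p$, and \eqref{eq:xi} gives $\bar y_p\le g(a)+3\gamma$. By typicality, Claim~1 and \eqref{eq:Qa}, the fraction of encoded bits left erased at a reached position is at most
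\begin{equation}\label{eq:reached}
Q(\bar y_p)+\delta\le\epsilon\,\varphi'_+(\epsilon)+2\eta .
\end{equation}

It remains to show that most positions are reached. We use the theorem of Liggett, Schonmann and Stacey \cite{lss}: for each $q<1$, a binary field on $\Z^2$ with a given finite range of dependence, and with marginals close enough to $1$, dominates independent site percolation of density $q$. In the latter, the origin lies in an infinite cluster with probability tending to $1$ as $q\to1$.

Goodness has range of dependence $6r$. So for large $M$, in the corresponding field on $\Z^2$, the origin lies in an infinite good cluster with probability at least $1-\eta^2/2$. For large $L$, the field on the torus has the same law within distance $L/3$ of the origin. With at least the same probability, a good path therefore leads from the origin to distance $L/4$.

Choose such a path as a function of the good positions. It contains at least $\lfloor L/(20r)\rfloor$ points $p$ with disjoint discs $B(p)$. These discs are entirely clean independently of each other and of the path, each with a positive probability that does not depend on $L$. Hence, for large $L$, the origin is reached with probability at least $1-\eta^2$.

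By translation invariance, the expected fraction of positions not reached is at most $\eta^2$. By Markov's inequality, its conditional expectation given $\cG$ is at most $\eta$ with probability at least $1-\eta$. Together with \eqref{eq:reached}, this proves \eqref{eq:goal}.

Now enumerate the rational pairs $0<\epsilon_0<\epsilon<1$. Take $\eta=1/(2j)$, and take $w,M,L$ large enough for the first $j$ pairs, with $L\ge j$. By a union bound, some code $\cG_j$ satisfies the inequality in \eqref{eq:goal} for all $j$ pairs. Monotonicity of $\PBP$ and right-continuity of $\varphi'_+$ give \eqref{eq:main}.

\subsection{Girth}
Suppose that the ensemble is homogeneous. Every finite graph has finite lifts of arbitrarily large girth, so the ensemble contains a code $\mathcal{H}$ of girth at least $j$. Carry out the construction and Lemma~\ref{lem:levels} for the protograph ensemble of $\mathcal{H}$, keeping $\tau,a,w,r,\gamma$ and $T$ from the original ensemble.

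Let the maximum defining $\xi_{p,l}$ run also over all edges of $\mathcal{H}$ whose original type is $l$. By monotonicity and homogeneity, \eqref{eq:xi} still holds, the first inequality now holding for each edge of type $l$. The rest of the proof is unchanged. The resulting code is a lift of $\mathcal{H}$, so its girth is at least $j$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:converse}}\label{sec:converse}
Give each edge $e$ of $\cG$ its own type. In this section, $f$, $g$ and $\Phi$ refer to the resulting protograph ensemble. By homogeneity, a fixed point of the original ensemble that attains $\varphi(\epsilon)$ yields a fixed point $z^0$, constant on the original types, with $\Phi(z^0)=N\varphi(\epsilon)$. We show that $H(X|Y)\ge\Phi(z^0)$ by cutting the edges one at a time.

Consider the vector space of all choices of an information word at each VN and a local codeword at each CN. Let $A_e$ and $B_e$ be the linear forms giving the bits at the VN and CN sockets of $e$. Impose the following constraints, with all random choices independent.
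\begin{itemize}
\item Each encoded bit is set to zero with probability $1-\epsilon$.
\item On an uncut edge, $A_e=B_e$.
\item On an edge cut with parameters $(x_e,y_e)$, we set $A_e=0$ with probability $1-y_e$, and $B_e=0$ with probability $1-x_e$.
\end{itemize}
Let $V$ be the expected dimension of the solution space, minus the sum of $x_ey_e$ over the cut edges. With no edge cut, $V=H(X|Y)$. With all edges cut, $V=\Phi(x,y)$.

\begin{lemma}\label{lem:cut}
Given the cuts made so far and an uncut edge $e$, there is $\alpha\in[0,1]$ such that cutting $e$ with $x_e=\alpha$ and any $y_e\in[0,1]$ does not increase $V$.
\end{lemma}
\begin{IEEEproof}
Let $Z$ be the random solution space with no constraint on $e$. Regard $A=A_e$ and $B=B_e$ as forms on $Z$, and put
\[
\alpha=\Pr(A\ne0),\quad\beta=\Pr(B\ne0),\quad\chi=\Pr(A\ne0,\,B\ne0),\quad\lambda=\Pr(A=B\ne0).
\]
Leaving $e$ uncut lowers the expected dimension of $Z$ by
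\[
\Pr(A\ne B)=\alpha+\beta-\chi-\lambda .
\]
The expected rank of the pair $(A,B)$ is $\alpha+\beta-\lambda$. So if $e$ is cut, the loss of expected dimension, plus $x_ey_e$, equals
\[
(1-y_e)\alpha+(1-x_e)\beta-(1-x_e)(1-y_e)\lambda+x_ey_e .
\]
For $x_e=\alpha$, this is at least $\alpha+\beta-\alpha\beta-\lambda$.

It remains to see that $\chi\ge\alpha\beta$. The events $A\ne0$ and $B\ne0$ are both decreasing in the independent indicators of the random constraints. By Harris' inequality \cite{harris}, two such events are nonnegatively correlated.
\end{IEEEproof}

While cutting, we maintain a vector $z=(x,y)$, initially $z^0$. On the cut edges it holds their parameters. On every uncut edge $e$ it satisfies $x_e=f_e(y)$ and $y_e=g_e(x)$.

To cut the next edge $e$, keep the current $y_e$ and replace $x_e$ by the $\alpha$ of Lemma~\ref{lem:cut}. Then $V$ does not increase. Moreover, $\Phi(z)$ does not change, because $\Phi$ is affine in $x_e$ with slope $g_e(x)-y_e=0$.

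This replacement leaves $f(y)$ unchanged and moves all components of $g(x)$ weakly in one direction. So Lemma~\ref{lem:relax} applies with $I$ the set of edges still uncut. It restores their equations without decreasing $\Phi(z)$, and it does not alter the parameters of the cut edges.

When all edges have been cut,
\[
H(X|Y)\ge V=\Phi(z)\ge\Phi(z^0)=N\varphi(\epsilon),
\]
as required. \hfill$\blacksquare$

\section{Examples}
The first two ensembles below are homogeneous, and the third is not.

\begin{example}
For the $(3,6)$-regular LDPC ensemble, the fixed points satisfy $x=\epsilon y^2$ and $y=1-(1-x)^5$. At such a point,
\[
\Phi/n=xy+3x(1-y)-\tfrac12\bigl(1-(1-x)^6\bigr).
\]
This becomes positive at $x\approx0.4323$, which gives the familiar value $\epot\approx0.48815$ \cite{mmu}. Random interleavers have BP threshold about $0.4294$, and the general upper bound of \cite{su} is about $0.4913$.

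By Corollary~\ref{cor:exact}, the largest BP threshold of exactly $(3,6)$-regular graphs is $\epot$. It is attained with girth tending to infinity, so the computation tree does not determine the BP threshold. There is no conflict with density evolution, which fixes the number of iterations before the length tends to infinity.
\end{example}

\begin{example}\label{ex:product}
Consider the product-like ensemble in the first example of \cite{pfcf}. Each VN is a length-$2$ repetition code with one socket of each of two types, and each CN has sockets of a single type. Let all CNs be $(7,4)$ Hamming codes, so that the design rate is $1/7$. The Hamming code is cyclic, so the ensemble is homogeneous. Here $\boldsymbol{C}=0$, and stability imposes no restriction.

The Hamming code has extrinsic erasure probability $g(x)=3x^2+4x^3-15x^4+12x^5-3x^6$. The fixed-point equations $x_1=\epsilon g(x_2)$ and $x_2=\epsilon g(x_1)$ force $x_1=x_2=x$, and then
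\[
\Phi/n=x^3\bigl(-1-2x+9x^2-8x^3+\tfrac{15}{7}x^4\bigr).
\]
This becomes positive at $x\approx0.8435$, so $\epot\approx0.8562$. Random interleavers have BP threshold $\min_xx/g(x)\approx0.756$. The best choice of the two interleavers raises it to exactly $\epot$, close to the Shannon limit $6/7\approx0.8571$.
\end{example}

\begin{example}
Homogeneity cannot be dropped from Theorem~\ref{th:converse}. Take a single edge type and length-$2$ repetition VNs. Attach half of the edges to single parity-check CNs of length $2$, and half to single parity-check CNs of length $4$. Then $\sigma(\boldsymbol{P}(\epsilon)\boldsymbol{C})=2\epsilon$, so $\epot\le1/2$ by Corollary~\ref{cor:stab}.

The interleavers that join each VN to one CN of each length form a two-type ensemble shaped as in Example~\ref{ex:product}. Its fixed points satisfy $x_1\le3\epsilon x_2$ and $x_2\le\epsilon x_1$. For $\epsilon<1/\sqrt3$ the only fixed point is $0$. The single-type ensemble therefore contains codes with BP threshold at least $1/\sqrt3$, which exceeds both its stability bound and its potential threshold.
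\end{example}

\section{Conclusion}
Over the BEC, the interleavers of an unpunctured MET D-GLDPC ensemble can be chosen so that BP reaches the potential threshold, with no change to any node. For homogeneous ensembles this is the best possible under any decoder, and on the same codes BP is asymptotically bitwise optimal at all but countably many erasure probabilities. The proof does not control the block erasure probability, since a small fraction of positions may never be reached. Determining the best block-erasure threshold over all interleavers, and extending the construction to other channels, are left open.

\end{document}
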